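# Nearly optimal simultaneous algorithms for the split feasibility problem with many output sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the split feasibility problem with multiple output sets can be solved by methods that consult each of the $N$ output sets once per round. The problem is consistent, the bounded domain and the operators are known, and the operators map the domain into the unit balls of $m$-dimensional spaces. Only rounds are counted. For $3\le m\le\infty$ and $N\ge Kn^7$, where $K$ is an absolute constant, we determine the best worst-case residual after $n$ rounds up to a factor $O(\ln^4(4Nn))$. It is $n^{-m/(m-2)}$ with exact projections, and $\sqrt{\min\{m,n\}}\,n^{-m/(m-2)}$ with the half-spaces generated by 1-Lipschitz level functions. For $m\le2$ it is at most $K\exp(-cn^{1/3})$, for every $N$. The upper bounds come from deterministic algorithms with self-adaptive weights. The lower bounds hold for all randomized methods.

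**Keywords** Split feasibility problem with multiple output sets · Half-space relaxation · Self-adaptive weights · Parallel oracle complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05 · 68Q17

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces. Consider closed convex sets $C\subset H$ and $Q_i\subset H_i$, and bounded linear operators $A_i:H\to H_i$. The *split feasibility problem with multiple output sets* (SFPMOS) of Reich, Truong and Mai [1] asks for

$$x^*\in C\quad\text{with}\quad A_ix^*\in Q_i,\qquad i=1,\dots,N.\tag{1}$$

The case $N=1$ is due to Censor and Elfving [2]. Its standard solver, Byrne's CQ algorithm [3], needs exact projections and the operator norm. For a level set $Q_i=\{q_i\le0\}$, Yang [4] projected instead onto the half-space

$$Q_i^n=\{y: q_i(A_ix_n)+\langle\eta_i^n,y-A_ix_n\rangle\le0\},\qquad \eta_i^n\in\partial q_i(A_ix_n),$$

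and López et al. [5] gave a step size that avoids the norm. Taddele, Kumam, Sunthrayuth and Gebrie [6] brought both ideas to (1). With a half-space $C_n\supset C$, fixed weights $\vartheta_i$ and a self-adaptive step $\tau_n$, their scheme is

$$x_{n+1}=x_n-\rho_1^n(I-P_{C_n})x_n-\tau_n\sum_{i=1}^N\vartheta_iA_i^*(I-P_{Q_i^n})A_ix_n.\tag{2}$$

They proved weak convergence of (2) and strong convergence of an anchored variant, without rates.

Scheme (2) is *simultaneous*: an iteration consults every output set once, and these consultations can run in parallel. We call such a batch a *round*.

For one output of dimension $m$, cutting-plane methods reach accuracy $\varepsilon$ with $O(m\ln(1/\varepsilon))$ half-spaces, while in infinite dimension the optimal number has order $\varepsilon^{-2}$ [7, 8]. Recent refinements [9, 10] also concern a single oracle. For sums of univariate convex functions under linear constraints, Hochbaum and Shanthikumar [11] obtained bounds that depend on the number of variables and on the constraint matrix. The closest result is that of Dong, Jiang, Lee, Padmanabhan and Ye [12], who minimize a sum of $N$ convex functions of $m$ variables each with $\widetilde O(Nm\ln(1/\varepsilon))$ subgradient calls. Their calls are sequential, but the count suggests that polylogarithmically many rounds might suffice when $m$ is fixed. The lower bounds on rounds in [13, 14] do not exclude this, because they use an oracle whose dimension grows with $1/\varepsilon$.

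*Question:* When there are many output sets, how small a residual can be guaranteed after $n$ rounds, and how much is lost by using half-spaces in place of projections?

We answer this question for consistent problems in which $C$ is bounded, $C$ and the $A_i$ are known, $\|A_ix\|\le1$ on $C$, and the $q_i$ are 1-Lipschitz. For $N\ge Kn^7$, the optimal residuals are as follows, up to a factor $O(\ln^4(4Nn))$.

| Output dimension | Projections | Half-spaces |
|---|---|---|
| $m=3$ | $n^{-3}$ | $n^{-3}$ |
| $m=4$ | $n^{-2}$ | $n^{-2}$ |
| $3\le m<\infty$ | $n^{-m/(m-2)}$ | $\sqrt{\min\{m,n\}}\;n^{-m/(m-2)}$ |
| $m=\infty$ | $n^{-1}$ | $n^{-1/2}$ |

For $m\le2$, in contrast, $O(\ln^3(2/\varepsilon))$ rounds suffice for every $N$. Thus polylogarithmically many rounds are enough for planar outputs, whereas three-dimensional outputs can require order $\varepsilon^{-1/3}$ rounds. In the range of the table, the half-space relaxation costs the factor $\sqrt{\min\{m,n\}}$, up to logarithms.

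These results count rounds only. Our algorithms store their cuts and solve a convex program or a monotone variational inequality over $C$, so their iterations cost more than those of (2).

The proofs build on several earlier ideas. Algorithm 1 combines inscribed ellipsoids [8] with multiplicative weights [15]. Algorithm 2 applies Dudley's approximation of convex bodies [16] to slices, within an iterative refinement in the spirit of [17]. Algorithm 3 is Lan's accelerated level method [18] with a different choice of auxiliary points. See [19] for rates derived from bounds on movement, and [20] for acceleration of bilinear problems in the maximum norm. The lower bound combines pointer chasing [21] with secret sharing by nested codes [22].

Section 2 fixes the model and collects tools. Section 3 presents the algorithms, and Section 4 proves the lower bounds and the main result, Theorem 5. Section 5 treats the generalized split feasibility problem.

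## 2 Preliminaries

The letters $c$ and $K$ denote positive absolute constants that may change from line to line, and $\mathbb B$ is the closed unit ball. Every $H_i$ is $\mathbb R^m$, or $\ell^2$ if $m=\infty$. Outputs of smaller dimension are padded with coordinates on which $q_i$ does not depend. For $m=\infty$ we read $m/(m-2)$ as $1$. We assume throughout:

- **(A1)** $C$ is bounded, closed and convex, and $\|A_ix\|\le1$ for all $x\in C$ and all $i$.
- **(A2)** $Q_i=\{q_i\le0\}$, where $q_i:H_i\to\mathbb R$ is convex and 1-Lipschitz.
- **(A3)** Problem (1) has a solution $x^*$.

The *residual* is $r(x)=\max\{0,q_1(A_1x),\dots,q_N(A_Nx)\}$. It is at most $2$ on $C$.

**Definition 1** A *half-space query* to output $i$ at $y\in H_i$ returns $q_i(y)$ and a subgradient $\eta_i(y)$, chosen by a rule that is part of the instance. It thus provides the *linearization* $q_i(y)+\langle\eta_i(y),\cdot-y\rangle\le q_i$. A *projection query* returns $P_{Q_i}y$.

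An *$n$-round method* knows $C$ and the $A_i$. In each round it makes one query to each output, at points that may depend on the answers of all earlier rounds and on random choices. It then returns some $x\in C$.

Let $E^{\rm half}(n,m,N)$ be the infimum, over methods using half-space queries, of the worst-case value of $\mathbb E\,r(x)$ under (A1)–(A3). Define $E^{\rm proj}(n,m,N)$ in the same way for projection queries and $q_i=\operatorname{dist}(\cdot,Q_i)$.

A projection determines the value and a subgradient of the distance function, so $E^{\rm proj}\le E^{\rm half}$.

**Lemma 1** ([23]) *A hyperplane through the centroid of a convex body leaves at most the fraction $1-1/e$ of its volume on either side.*

**Lemma 2** ([24]) *Let $X\subset H$ be nonempty, bounded, closed and convex, and let $V:X\to H$ be continuous and monotone. Then some $z\in X$ satisfies $\langle V(z),x-z\rangle\ge0$ for all $x\in X$.*

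For a compact convex set $P\subset\mathbb R^m$ and $y\in P$, put

$$\psi(y;P)=\max\{(\det S)^{1/(2m)}: S\succeq0,\ y+S\mathbb B\subset P\},\qquad \lambda=e^{1/(150m)}.$$

By compactness, $\psi(\cdot;P)$ is upper semicontinuous. By Minkowski's determinant inequality, $\psi^2$ is concave, and hence so is $\psi$. For $m=\infty$ we put $\psi=0$ and $\lambda=1$. The next lemma is a midpoint form of the volume estimate in [8].

**Lemma 3** *Let $P'\subset P\subset\mathbb R^m$ be compact and convex, $y\in P\setminus P'$, $y'\in P'$ and $z=(y+y')/2$. Then*

$$2\psi(z;P)\ge\lambda\big(\psi(y;P)+\psi(y';P')\big).$$

*Proof* Denote the three values by $\psi_0,\psi_1,\psi_2$. Concavity gives $\psi_1^2+\psi_2^2\le2\psi_0^2$. We claim that

$$\psi_0^2\ge(17/16)^{1/(2m)}\psi_1\psi_2.\tag{3}$$

We may assume $\psi_1\psi_2>0$. Inequality (3) is affine invariant, so we may take the optimal ellipsoids to be $y+\mathbb B$ and $y'+D\mathbb B$, with $D$ positive diagonal. We need $S\succeq0$ with $z+S\mathbb B\subset P$ and $(\det S)^2\ge\frac{17}{16}\det D$.

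If some diagonal entry of $D$ is at most $1/2$, then $S=(I+D)/2$ is admissible and $(\det S)^2\ge\frac98\det D$.

Otherwise put $w=(y-y')/2$ and $S=(D+\frac12ww^{\mathsf T})^{1/2}$. Since $y\notin y'+D\mathbb B$, we have $\|D^{-1}w\|>1/2$, so $\langle w,D^{-1}w\rangle\ge1/8$. Therefore

$$(\det S)^2=\big(1+\tfrac12\langle w,D^{-1}w\rangle\big)\det D\ge\tfrac{17}{16}\det D.$$

For $u\in\mathbb R^m$ write $a=\|u\|$, $b=\|Du\|$, $t=\langle u,w\rangle$ and $\beta=(a-b)/2$. The support function of $P-z$ at $u$ is at least $\max\{a+t,b-t\}=(a+b)/2+|t+\beta|$. The square of this number is at least

$$ab+\beta^2+(t+\beta)^2\ge ab+t^2/2\ge\|Su\|^2.$$

Hence $z+S\mathbb B\subset P$, which proves (3).

With $s=0.03/m$ we now have $(\psi_1+\psi_2)^2\le2(1+e^{-s})\psi_0^2$. The lemma follows from $(1+e^{-s})/2\le e^{-s/2+s^2/8}\le\lambda^{-2}$. □

The last tool is a standard secret sharing scheme; see [22].

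**Lemma 4** *Let $M$ be a positive multiple of $60$. There are $2^{M/3}$ nonempty sets $U_s\subset\{\pm1\}^M$ such that:*

1. *words from different sets differ in more than $M/30$ coordinates;*
2. *any $M/30$ coordinates of a uniform word from $U_s$ are independent fair signs.*

*Proof* Choose a uniformly random pair of subspaces $V_1\subset V_2\subset\mathbb F_2^M$ of dimensions $M/3$ and $2M/3$. Each of $V_2$ and $V_1^\perp$ contains a given nonzero word with probability at most $2^{-M/3}$. The binary entropy of $1/30$ is below $1/4$, so at most $2^{M/4}$ words have weight at most $M/30$. Since $2\cdot2^{-M/12}<1$, for some pair neither space contains a nonzero word of such weight.

Take the cosets of $V_1$ in $V_2$, written as signs. The condition on $V_2$ gives the first property. The condition on $V_1^\perp$ says that $V_1$ projects onto every set of $M/30$ coordinates, which gives the second. □

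## 3 Iterative algorithms for the SFPMOS

### 3.1 Self-adaptive weights

The first algorithm makes its queries at the points $A_ix_t$, as (2) does. The weights of an output grow whenever that output is violated.

---

**Algorithm 1** Weighted half-space algorithm.

Choose $\delta\in(0,1]$ and an integer $T\ge1$. Let $P_i^1$ consist of the points of $2\mathbb B$ at which all previously computed linearizations of $q_i$, if any, are at most $\delta$. Set $\vartheta_i^1=\omega_i^1=1$. For $t=1,\dots,T$:

1. Let $x_t$ maximize
$$F_t(x)=\sum_{i=1}^N\Big[\vartheta_i^t\,\psi(A_ix;P_i^t)+\omega_i^t\big(2-\|A_ix\|^2\big)\Big]$$
over $X_t=\{x\in C: A_ix\in P_i^t\text{ for all }i\}$.
2. Query output $i$ at $y_i^t=A_ix_t$, and put $r_i^t=\max\{0,q_i(y_i^t)-\delta\}$.
3. If $r_i^t=0$, leave the data of output $i$ unchanged. Otherwise *cut* it:
$$P_i^{t+1}=\{y\in P_i^t: q_i(y_i^t)+\langle\eta_i(y_i^t),y-y_i^t\rangle\le\delta\},$$
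$$\vartheta_i^{t+1}=\lambda\vartheta_i^t,\qquad\omega_i^{t+1}=\big(1+\tfrac14(r_i^t)^2\big)\omega_i^t.$$

Return $\bar x=\frac1T\sum_{t=1}^Tx_t$.

---

**Theorem 1** *Assume (A1)–(A3). For every $T$ and every output $i$, Algorithm 1 satisfies $\sum_t(r_i^t)^2\le6\ln(4N)$. If $m<\infty$, output $i$ is cut at most $150m\ln(4N/\delta)$ times. For $T=n$ and $\delta=1/n$,*

$$r(\bar x)\le31\sqrt{\min\{m,n\}}\;\frac{\ln(4Nn)}{n}.$$

*Proof* By (A1)–(A3), every $P_i^t$ contains $A_ix^*+\delta\mathbb B$. Hence $X_t$ is nonempty and weakly compact, and the concave upper semicontinuous function $F_t$ attains its maximum there. Define $x_{T+1}$ by the same rule.

Fix $t$, and put $z=(x_t+x_{t+1})/2\in X_t$ and $\varphi=2-\|\cdot\|^2$. Suppose output $i$ is cut, and write $y=A_ix_t$ and $y'=A_ix_{t+1}$. Then $y\notin P_i^{t+1}$, and $\|y-y'\|\ge r_i^t$ because subgradients have norm at most one. Since $\varphi\le2$,

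$$2\varphi(A_iz)=\varphi(y)+\varphi(y')+\tfrac12\|y-y'\|^2\ge\varphi(y)+\big(1+\tfrac14(r_i^t)^2\big)\varphi(y').$$

We use this inequality and Lemma 3 for the outputs that are cut, and concavity for the others. Summation gives

$$2F_t(x_t)\ge2F_t(z)\ge F_t(x_t)+F_{t+1}(x_{t+1}).$$

So $F_t(x_t)$ is nonincreasing. As $\psi\le\sqrt2$, we obtain $F_{T+1}(x^*)\le F_1(x_1)\le4N$.

All terms of $F_{T+1}(x^*)$ are nonnegative. Thus $\omega_i^{T+1}\le4N$, and $\vartheta_i^{T+1}\sqrt\delta\le4N$ when $m<\infty$. The second inequality bounds the number of cuts. The first bounds $\sum_t(r_i^t)^2$, because $r_i^t\le2$ and

$$s\le6\ln(1+s/4)\qquad(0\le s\le4).\tag{4}$$

Finally, if output $i$ is cut $k_i\le T$ times, convexity and the Cauchy–Schwarz inequality give

$$q_i(A_i\bar x)\le\delta+\frac1T\sum_tr_i^t\le\delta+\frac{\sqrt{6k_i\ln(4N)}}T.$$

For $T=n$ and $\delta=1/n$ we have $k_i\le150\min\{m,n\}\ln(4Nn)$, which proves the last assertion. □

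### 3.2 Outputs of small dimension

By Theorem 1, each output is violated only rarely. We now make these violations shallow. For this it suffices to learn each output along a few hyperplanes around the current point, and this saving of one dimension produces the exponent $m-2$.

**Lemma 5** *Let $2\le m<\infty$, and let $q:\mathbb R^m\to\mathbb R$ be convex and 1-Lipschitz. Given $a\in\mathbb R^m$, a level $\mu$ and an accuracy $\sigma>0$, one can compute linearizations of $q$ whose maximum $\hat q$ has the following property. For every $y\in a+2\mathbb B$ there is $s\in[\frac12,1]$ such that $w=a+s(y-a)$ satisfies*

$$\hat q(w)\le\mu\ \Longrightarrow\ q(w)\le\mu+\sigma.\tag{5}$$

*With $\Gamma=400\sqrt m/\sigma$, the number of queries is at most $1+16m^2\Gamma^{(m-2)/2}\lceil3m\ln^+\Gamma\rceil$ if $m\ge3$, and at most $K(1+\ln^+\Gamma)^2$ if $m=2$.*

*Proof* First query at $a$. Then $q(y)\le\hat q(y)+2\|y-a\|$, so $s=1$ works when $\|y-a\|\le\sigma/2$.

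For any other $y$, let $\rho$ be the largest integer power of $2$ not exceeding $\|y-a\|_\infty$, and take $s=\rho/\|y-a\|_\infty$. Then $100/\Gamma<\rho\le2$, and $w$ lies on a facet of the cube $a+[-\rho,\rho]^m$. It suffices to ensure (5) on all facets of all these cubes.

Fix such a facet $D$ and work in its hyperplane. Put $R=\rho\sqrt m>\sigma/4$ and $\zeta=\frac12\sqrt{R\sigma}\le R$. The facet lies within distance $R$ of its center. Choose a maximal $\zeta$-separated set $\mathcal N$ on the concentric sphere of radius $3R$. The balls of radius $\zeta/2$ around its points have disjoint interiors and lie in a shell of width $\zeta$. Comparing volumes gives

$$|\mathcal N|\le2m(1+6R/\zeta)^{m-2}\le2m(\rho\Gamma/2)^{(m-2)/2}.$$

For each $z\in\mathcal N$, start from $D$ and perform $\lceil3m\ln(6R/\sigma)\rceil$ steps of the following kind. Query the centroid $v$ of the current body.

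- If $q(v)>\mu+\sigma/3$, retain the part where $\langle\eta(v),\cdot-v\rangle\le0$. Should $\eta(v)$ be orthogonal to the hyperplane, then $\hat q>\mu$ on $D$, and this facet is finished.
- Otherwise call $v$ *accepted*, and retain the part where $\langle v-z,\cdot-v\rangle\le0$.

Let $w\in D$ satisfy $\hat q(w)\le\mu$. By Lemma 1, the run for $z$ discards some point $w'$ of $w+\frac{\sigma}{6R}(D-w)$. We have $\|w'-w\|\le\sigma/3$. A step of the first kind cannot discard $w'$, since there $\langle\eta(v),w-v\rangle<-\sigma/3$. So $w'$ is discarded at an accepted point $v_z$, and

$$\|z-v_z\|\le\|z-w'\|\le\|z-w\|+\sigma/3.\tag{6}$$

Let $b$ be the projection of $w$ onto the convex hull of the accepted points of $D$. Then $q(b)\le\mu+\sigma/3$. If $w\ne b$, put $e=(w-b)/\|w-b\|$. The ray from $w$ in direction $e$ meets the sphere at distance at least $2R$ from $w$. Take $z\in\mathcal N$ within $\zeta$ of the meeting point. Then $t=\langle z-w,e\rangle\ge R$, and

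$$\|z-w\|\le t+\frac{\zeta^2}{2t}\le t+\frac\sigma8,\qquad\|z-v_z\|\ge\langle z-b,e\rangle=t+\|w-b\|.$$

By (6), $\|w-b\|\le\sigma/8+\sigma/3$. Hence $q(w)\le\mu+\sigma$, which is (5).

Since $6R/\sigma\le\Gamma$, the total number of queries is at most

$$1+4m^2\lceil3m\ln^+\Gamma\rceil\sum_\rho(\rho\Gamma/2)^{(m-2)/2}.$$

For $m\ge3$ the sum is at most $4\Gamma^{(m-2)/2}$. For $m=2$ it is at most $K\ln^+\Gamma$. □

---

**Algorithm 2** Refinement algorithm for $2\le m<\infty$.

Choose $\varepsilon\in(0,1]$ and $x\in C$, and set $\delta=2$. While $\delta>\varepsilon$:

1. If $m=2$, put $\sigma=\delta/16$ and $T=1$. If $m\ge3$, put
$$\sigma=400\sqrt m\,\delta^{2/m},\qquad T=\Big\lceil\frac{16\sigma}{\delta}\cdot150m\ln\frac{16N}{\delta}\Big\rceil.$$
2. Apply Lemma 5 to all outputs in parallel, with $a=A_ix$, level $5\delta/8$ and accuracy $\sigma$.
3. Starting from these linearizations, run Algorithm 1 for $T$ steps with $\delta/4$ in place of $\delta$, and obtain $\bar x$.
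4. Replace $x$ by $(x+\bar x)/2$ and $\delta$ by $7\delta/8$.

Return $x$.

---

**Theorem 2** *Assume (A1)–(A3). Algorithm 2 returns $x\in C$ with $r(x)\le\varepsilon$. The number of rounds is at most $K\ln^3(2/\varepsilon)$ if $m=2$, and at most*

$$Km^2\,\varepsilon^{-(1-2/m)}\ln(2N/\varepsilon)\qquad\text{if }3\le m<\infty.$$

*Proof* We show that the inequality $r(x)\le\delta$, true at the start, is preserved. Fix an output $i$ and a step $t$ of the inner run. Write $a=A_ix$ and $y=A_ix_t$, and let $s$ and $w$ be given by Lemma 5.

We have $\hat q_i(a)\le\delta$ and $\hat q_i(y)\le\delta/4$. Thus $\hat q_i(w)\le5\delta/8$, and (5) gives $q_i(w)\le5\delta/8+\sigma$. The point $(a+y)/2$ is a convex combination of $a$ and $w$ in which $w$ has weight $1/(2s)\in[\frac12,1]$. Therefore

$$q_i\big((a+y)/2\big)\le\tfrac{13}{16}\delta+\sigma.$$

If output $i$ is not cut at step $t$, then $q_i(y)\le\delta/4$, and the left side is at most $5\delta/8$. Suppose output $i$ is cut $k_i\le T$ times. Averaging over $t$ gives

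$$q_i\big(A_i(x+\bar x)/2\big)\le\tfrac{13}{16}\delta+\sigma k_i/T\le\tfrac78\delta.$$

The last step uses $\sigma=\delta/16$ when $m=2$, and Theorem 1 when $m\ge3$.

For $m=2$ there are at most $K\ln(2/\varepsilon)$ phases, each with at most $K\ln^2(2/\varepsilon)$ rounds. For $m\ge3$ we have $\Gamma=\delta^{-2/m}$, so a phase takes at most $Km^2\delta^{-(1-2/m)}\ln(16N/\delta)$ rounds. The powers of $\delta$ grow from phase to phase by a factor of at least $(8/7)^{1/3}$. Summing them completes the proof. □

### 3.3 Exact projections

With projections, the weights can control the movement of every output separately. This permits acceleration in any dimension. Put $f_i=\frac12\operatorname{dist}^2(\cdot,Q_i)$. This function is convex, and its gradient $I-P_{Q_i}$ is 1-Lipschitz.

---

**Algorithm 3** Accelerated projection algorithm.

Set $X_0=C$ and $\omega_i^0=1$. Let $x_0=z_0$ minimize $\sum_i\|A_ix\|^2$ over $C$. For $t=1,\dots,n$:

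1. Put $\alpha_t=2/(t+1)$ and $w_t=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1}$. Query each output at $A_iw_t$, and let $l_i^t$ be the linearization of $f_i$ there.
2. Put $X_t=\{x\in X_{t-1}: l_i^t(A_ix)\le0\text{ for all }i\}$.
3. Find $z_t\in X_t$ such that, with $\omega_i^t=\big(1+\frac14\|A_i(z_t-z_{t-1})\|^2\big)\omega_i^{t-1}$,
$$\sum_i\omega_i^t\langle A_iz_t,A_i(x-z_t)\rangle\ge0\qquad\text{for all }x\in X_t.$$
4. Put $x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t$.

Return $x_n$.

---

**Theorem 3** *Assume (A1)–(A3). Algorithm 3 is well defined, and for every $m\le\infty$,*

$$\max_i\operatorname{dist}(A_ix_n,Q_i)\le\frac{5\sqrt{\ln(2N)}}{n}.$$

*Proof* Every $X_t$ contains $x^*$. For $a\in\mathbb B$, the map $y\mapsto(1+\frac14\|y-a\|^2)y$ is monotone on $\mathbb B$, since its derivative has the quadratic form

$$\big(1+\tfrac14\|y-a\|^2\big)\|h\|^2+\tfrac12\langle y-a,h\rangle\langle y,h\rangle\ge0.$$

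Hence $z_t$ exists by Lemma 2.

Put $G_t(x)=\sum_i\omega_i^t(2-\|A_ix\|^2)$ and $\Delta_i^t=\|A_i(z_t-z_{t-1})\|^2\le4$. Step 3 says that $z_t$ maximizes $G_t$ over $X_t$, and the same is true for $t=0$. Since $z_t\in X_{t-1}$, the optimality of $z_{t-1}$ gives

$$G_{t-1}(z_t)\le G_{t-1}(z_{t-1})-\sum_i\omega_i^{t-1}\Delta_i^t.$$

Also $G_t(z_t)\le G_{t-1}(z_t)+\frac12\sum_i\omega_i^{t-1}\Delta_i^t$. It follows that $\omega_i^n\le G_n(z_n)\le G_0(z_0)\le2N$. By (4), $\sum_t\Delta_i^t\le6\ln(2N)$ for each $i$.

Now $x_t-w_t=\alpha_t(z_t-z_{t-1})$, $l_i^t\le f_i$ and $l_i^t(A_iz_t)\le0$. Therefore

$$f_i(A_ix_t)\le l_i^t(A_ix_t)+\tfrac12\alpha_t^2\Delta_i^t\le(1-\alpha_t)f_i(A_ix_{t-1})+\tfrac12\alpha_t^2\Delta_i^t.$$

Multiplying by $t(t+1)$ and summing gives $n(n+1)f_i(A_ix_n)\le12\ln(2N)$, which proves the bound. □

## 4 Optimality of the algorithms

We construct instances in which a pointer must be followed through many layers of outputs. Each pointer is shared among many outputs. Reading a small fraction of the shares reveals nothing, and violating a small fraction of the constraints cannot change the pointer.

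### 4.1 Output sets that store a table

Fix integers $1\le g\le d$ and $J\ge1$, and put $h=J^{-1/d}/8$. A maximal $8h$-separated subset of the unit ball of $\mathbb R^d$ has at least $J$ points. Choose $J$ of them, $z_1,\dots,z_J$. Call the open ball of radius $3h$ around $z_k$ *hole $k$*, and let $Z$ be $2\mathbb B$ with the holes removed. The set $Z$ is compact and contains the sphere of radius $2$.

Let $\varrho^2=2h^2(1+g^{-1/2})\le4h^2$. For $\theta\in2\mathbb B$ define a linear form on $\mathbb R\times\mathbb R^d\times\mathbb R$ by

$$\phi_\theta(y_0,y_1,y_2)=(\varrho^2-\|\theta\|^2)y_0+2\langle\theta,y_1\rangle-y_2.$$

Its norm is at most $6$. For $u\in\{\pm1\}^g$, $1\le\nu\le g$ and $\beta=\pm1$, put

$$\theta(k,u)=z_k+\frac h{\sqrt g}\sum_{\nu=1}^gu_\nu e_\nu,\qquad v(k,u)=\big(1,\theta(k,u),\|\theta(k,u)\|^2\big),\qquad\xi(k,\nu,\beta)=z_k-h\beta e_\nu.$$

We call the points $\xi(k,\nu,\beta)$ the *probes* of hole $k$. We have $\|v(k,u)\|\le2$ and $\phi_\theta(v(k,u))=\varrho^2-\|\theta-\theta(k,u)\|^2$. This value is nonpositive if $\theta$ lies outside hole $k$, and it is at least $-6$ if $\theta$ is any probe. Within hole $k$,

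$$\phi_{\xi(k,\nu,\beta)}(v(k,u))=\begin{cases}0,&u_\nu=\beta,\\ 4h^2/\sqrt g,&u_\nu\ne\beta.\end{cases}\tag{7}$$

For a *table* $b\in\{\pm1\}^{J\times g}$ with rows $b_k$, call the probes $\xi(k,\nu,b_{k\nu})$ *active*, and define

$$q_b(y)=\tfrac16\max\{\phi_\theta(y):\theta\in Z\text{ or }\theta\text{ is an active probe}\},\qquad Q_b=\{q_b\le0\}.$$

The function $q_b$ is convex and 1-Lipschitz. The cone $Q_b$ contains $0$ and every $v(k,b_k)$.

**Lemma 6** *For a suitable choice of subgradients, a half-space query to $q_b$ at $y$ can be answered by a scan of the following form. At most one row of $b$ is selected, depending on $y$ alone. Entries of this row are compared, one at a time, with signs depending on $y$ alone, and the scan ends no later than the first agreement. If $g=1$, then $P_{Q_b}y$ can also be computed from at most one entry, whose position depends on $y$ alone.*

*Proof* Fix $y$, write $\Phi(\theta)=\phi_\theta(y)$, and let $\mu\ge\max_Z\Phi$. We claim:

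$$\text{points }\theta,\theta'\text{ in different holes cannot satisfy }\Phi(\theta)\ge\mu\text{ and }\Phi(\theta')>\mu.\tag{8}$$

The Hessian of $\Phi$ is $-2y_0I$, so $\Phi$ is convex or concave. If it is convex, its maximum over $2\mathbb B$ is attained on the sphere and is at most $\mu$. If it is concave, two such points would give $\Phi>\mu$ on the open segment between them, and this segment meets $Z$. This proves (8).

Take $\mu=\max_Z\Phi$. By (8), all probes with $\Phi>\mu$ lie in one hole. Examine them in order of decreasing $\Phi$, with a fixed rule for ties, until an active one is found. Each test compares an entry of $b$ with the sign of the probe. The probe found, or a fixed maximizer in $Z$ if none is found, gives the value and a subgradient of $q_b$.

Now let $g=1$. Put $Q^0=\{\phi_\theta\le0\text{ for all }\theta\in Z\}$ and $y^0=P_{Q^0}y$. If no probe satisfies $\phi_\xi(y^0)>0$, then $y^0=P_{Q_b}y$.

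Otherwise all such probes lie in one hole $k$, by (8). Read the entry of row $k$, let $\xi$ be its active probe, and let $y^1$ be the projection of $y$ onto $Q^0\cap\{\phi_\xi\le0\}$. Either $y^1=y^0$ or $\phi_\xi(y^1)=0$. In both cases hole $k$ contains a point $\theta$ with $\phi_\theta(y^1)\ge0$. By (8) with $\mu=0$, the point $y^1$ satisfies the constraints of all other holes. Hence $y^1=P_{Q_b}y$. □

### 4.2 The lower bounds

**Theorem 4** *There are absolute constants $c,K>0$ such that, for $3\le m\le\infty$, $n\ge1$ and $N\ge Kn^7$,*

$$E^{\rm proj}(n,m,N)\ge c\,n^{-m/(m-2)},\qquad E^{\rm half}(n,m,N)\ge c\sqrt{\min\{m,n\}}\;n^{-m/(m-2)}.$$

*Proof* Put $d=\min\{m-2,n\}$. Take $g=1$ for projection queries and $g=d$ for half-space queries. We prove the lower bound $c\sqrt g\,n^{-1-2/d}$. This implies both assertions, because $d\ge\min\{m,n\}/3$ and $n^{-2/n}\ge1/3$.

*Step 1: Parameters.* Use Section 4.1 with $J=240n$, and put

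$$\tau=1+\lfloor g/240\rfloor,\qquad T=1+\lfloor n/\tau\rfloor,\qquad B=\sqrt g\,T/h^2.$$

Then $n<T\tau\le Tg$ and $T\le241n/g$. Consequently

$$64T\le B\le Kn^{1+2/d}/\sqrt g.\tag{9}$$

Let $L$ be the least multiple of $60$ with $L\ge1000B$, and put $M=Lg>64000n$. Choose a prime $p$ between $\max\{L,J\}$ and twice that number. Then $p\le2M$, so $p^4\le2^{M/3}$.

A *state* is a polynomial $s$ of degree at most $3$ over $\mathbb F_p$. Assign to each state its own set $U_s$ from Lemma 4. We write a word $u\in\{\pm1\}^M$ as $L$ blocks $u(\ell)\in\{\pm1\}^g$.

Fix a map $\kappa:\mathbb F_p\to\{1,\dots,J\}$ whose fibers have at most $2p/J$ elements. For $\ell=1,\dots,L$ put $k_\ell(s)=\kappa(s'(\ell))$, where $s'$ is the formal derivative. We use two facts:

- Distinct states agree at no more than three of the points $\ell$.
- For a uniform state, the pairs $(s(\ell),s'(\ell))$ are uniform and pairwise independent, by Hermite interpolation.

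*Step 2: The instance.* The outputs are indexed by triples $(j,\ell,a)$ with $1\le j\le T$, $1\le\ell\le L$ and $a\in\mathbb F_p$. We call $j$ the *layer*. By (9) there are $TLp\le Kn^7$ outputs. Any further outputs are given $A_i=0$ and $q_i=0$.

A *path* is a sequence $\pi=(u_1,\dots,u_T)$ of words from $\bigcup_sU_s$. Its states are defined by $s_1=0$ and $u_j\in U_{s_{j+1}}$. Let $H$ have an orthonormal basis $(e_\pi)$ indexed by the paths, let $C$ be the convex hull of this basis, and put

$$A_{(j,\ell,a)}e_\pi=\begin{cases}\frac12v\big(k_\ell(s_j),u_j(\ell)\big),&a=s_j(\ell),\\ 0,&\text{otherwise.}\end{cases}$$

These data satisfy (A1) and are known to the method.

The output sets are random. Put $s_1^*=0$, and draw $s_2^*,\dots,s_{T+1}^*$ independently and uniformly. Then draw each $u_j^*$ uniformly from $U_{s_{j+1}^*}$. This defines a path $\pi^*$.

Each output receives a table. In the table of output $(j,\ell,s_j^*(\ell))$, row $k_\ell(s_j^*)$ equals $u_j^*(\ell)$. We call these rows and their entries *planted*. All other entries are independent fair signs. An output with table $b$ has the set $Q_b$, with level function $q_b$ or $\operatorname{dist}(\cdot,Q_b)$ according to the type of query. The point $e_{\pi^*}$ solves (1), so (A2) and (A3) hold.

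*Step 3: A small residual reveals $s_{T+1}^*$.* Regard $x\in C$ as a probability measure on paths. Fix $j,\ell,\nu$, let $i=(j,\ell,s_j^*(\ell))$, and let $\xi$ be the active probe with index $\nu$ in hole $k_\ell(s_j^*)$. For either level function, $\phi_\xi(A_ix)\le6r(x)$. We apply (7) to the paths with $s_j=s_j^*$, and the bound $-6$ to the other paths that contribute to $A_ix$. This gives

$$12r(x)\ge\frac{4h^2}{\sqrt g}\,x\{s_j=s_j^*,\ u_j(\ell)_\nu\ne u_j^*(\ell)_\nu\}-6\,x\{s_j\ne s_j^*,\ s_j(\ell)=s_j^*(\ell)\}.$$

Average over $\ell$ and $\nu$. By Lemma 4(1) and the first fact of Step 1,

$$12r(x)\ge\frac{4h^2}{30\sqrt g}\,x\{s_j=s_j^*,\ s_{j+1}\ne s_{j+1}^*\}-\frac{18}L.$$

All paths have $s_1=s_1^*$. Summing over $j$ therefore yields

$$x\{s_{T+1}\ne s_{T+1}^*\}\le B\big(90r(x)+135/L\big).$$

Hence, if $r(x)\le1/(360B)$, more than half of the mass of $x$ lies on paths with final state $s_{T+1}^*$. Call the latter event *success*.

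*Step 4: An ideal experiment.* Fix the random choices of the method, and extend it arbitrarily to sequences of answers on which it is undefined. Answer its queries as in Lemma 6. Call layer $j$ *sealed* in the rounds before round $j\tau$. Say that it *overflows* if more than $M/30$ of its planted entries are read while it is sealed.

In the ideal experiment the states $s_j^*$ are drawn as before, but every newly read entry of a sealed layer is a fresh fair sign. At the start of round $j\tau$, the remaining entries of layer $j$ are drawn from their true conditional distribution, given $s_j^*$, $s_{j+1}^*$ and the entries of that layer already read. If the layer has overflowed, fair signs are used instead.

Given the states, different layers of the real instance are independent. By Lemma 4(2), a newly read entry of a sealed layer is a fair sign, conditionally on the states and all earlier readings, as long as the layer does not overflow. The two experiments can therefore be coupled so that they coincide unless an overflow occurs. Thus

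$$\mathbb P_{\rm real}(\text{success})\le\mathbb P_{\rm ideal}(\text{success})+\mathbb P_{\rm ideal}(\text{some layer overflows}).\tag{10}$$

*Step 5: Estimates in the ideal experiment.* The answers before round $j\tau$ depend only on $s_1^*,\dots,s_j^*$ and on independent randomness. Since $n<T\tau$, the returned point is independent of $s_{T+1}^*$. So the probability of success is at most $p^{-4}$.

Fix a layer $j$. Call the rounds up to $(j-1)\tau$ *early*, and its other sealed rounds *late*.

Layer $1$ has no early rounds. For $j\ge2$, the early queries are independent of $s_j^*$, and they select at most $n$ rows of each table. Condition on these queries. The events that the $\ell$-th planted row is selected are pairwise independent, and each has probability at most $2n/J=1/120$. By Chebyshev's inequality, more than $L/60$ of them occur with probability at most $120/L$. Outside this event, at most $M/60$ planted entries are read early.

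There are at most $\tau-1\le g/240$ late rounds. In them, the $L$ tables of layer $j$ that have a planted row undergo at most $M/240$ scans. Each newly read entry agrees with the sign it is compared to with conditional probability $1/2$, and each scan contains at most one agreement. If these scans read more than $M/60$ new entries, the first $M/60$ of them include at most $M/240$ agreements. By Chebyshev's inequality, this has probability at most $240/M\le240/L$. For projection queries $\tau=1$, so there are no late rounds.

Thus each layer overflows with probability at most $360/L$. By (9) and (10),

$$\mathbb P_{\rm real}(\text{success})\le p^{-4}+360T/L<\tfrac12.$$

By Step 3, the expected residual is at least $1/(720B)$. This remains true after averaging over the random choices of the method, so it holds for some fixed instance. The upper bound in (9) completes the proof. □

### 4.3 The main theorem

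**Theorem 5** *There are absolute constants $c,K>0$ with the following properties. Let $n,N\ge1$ and $\Lambda=\ln(4Nn)$.*

1. *If $m\le2$, then $E^{\rm proj}\le E^{\rm half}\le K\exp(-cn^{1/3})$.*
2. *If $3\le m\le\infty$, then*
$$c\le\frac{E^{\rm proj}(n,m,N)}{n^{-m/(m-2)}}\le K\Lambda^4,\qquad c\le\frac{E^{\rm half}(n,m,N)}{\sqrt{\min\{m,n\}}\;n^{-m/(m-2)}}\le K\Lambda^4.$$
*The upper bounds hold for every $N$, and the lower bounds for $N\ge Kn^7$.*

*All upper bounds are attained by deterministic methods.*

*Proof* The first part follows from Theorem 2 and the bound $r\le2$ on $C$. The lower bounds are Theorem 4.

If $m\ge2+\ln n$, then $n^{-1}\le e^2n^{-m/(m-2)}$, and the upper bounds follow from Theorems 1 and 3.

Let $3\le m<2+\ln n$. Put $\varepsilon=(K_1m^2\Lambda/n)^{m/(m-2)}$, where $K_1$ is a large absolute constant. Then $\varepsilon\ge n^{-3}$, so $\ln(2N/\varepsilon)\le3\Lambda$. If $\varepsilon\le1$, Theorem 2 gives residual at most $\varepsilon$ within $n$ rounds. If $\varepsilon>1$, every point of $C$ has residual at most $2\varepsilon$. Since $m/(m-2)\le3$ and $m^{4/(m-2)}\le81$,

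$$E^{\rm proj}\le E^{\rm half}\le Km^2\Lambda^{m/(m-2)}n^{-m/(m-2)}.$$

Finally $m^2\Lambda^{m/(m-2)}\le K\Lambda^4$. This is immediate for $m=3$, and for $m\ge4$ it follows from $m\le2\Lambda$. □

**Remark 1** The lower bounds also apply to methods such as (2), whose iterates need not lie in $C$. Rescale the norm of $H$ in the hard instance so that all $\|A_i\|\le1$. Then $r(P_Cx)\le r(x)+\operatorname{dist}(x,C)$, so the same bounds hold for the right-hand side.

**Remark 2** Assumption (A1) bounds the outputs on $C$, but not the products $\|A_i\|\operatorname{diam}C$. The upper bounds are therefore independent of the operator norms. The lower bounds are proved for this class. We do not claim them for the smaller class in which these products are bounded.

## 5 Application to the generalized split feasibility problem

In the *generalized split feasibility problem* (GSFP) of Reich and Tuyen [25], bounded linear operators $B_1,\dots,B_N$ form a chain between Hilbert spaces. One seeks

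$$x\in C_1\quad\text{with}\quad B_i\cdots B_1x\in C_{i+1},\qquad i=1,\dots,N.$$

Suppose that the constraint at each stage involves $m$ linear observations. That is, $C_{i+1}=O_i^{-1}(Q_i)$, where $O_i$ is a bounded linear operator into $\mathbb R^m$, or into $\ell^2$ if $m=\infty$. The set $C_1$ and the operators are known, and a round consists of one query to each $Q_i$.

**Corollary 1** *Consider the GSFPs for which $C=C_1$, $A_i=O_iB_i\cdots B_1$ and the sets $Q_i$ satisfy (A1)–(A3). The optimal residuals for this class obey all the bounds of Theorem 5, under the same conditions on $m$, $n$ and $N$.*

*Proof* Each such problem is an instance of (1), which gives the upper bounds. Conversely, every instance of (1) arises by taking $B_i=I$ and $O_i=A_i$, which gives the lower bounds. □
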